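\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[a4paper]{geometry}
\usepackage[british]{babel}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Necessary and Sufficient Conditions for Strong Invariance Principles of Piecewise Deterministic Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
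Strong invariance principles for Piecewise Deterministic Monte Carlo samplers are usually derived from a rate of ergodicity and a moment of order larger than two. We replace both hypotheses by an exact criterion. We consider the Zig-Zag and Bouncy Particle samplers in any dimension, under regularity conditions on the target and the observable. The strong invariance principle, the law of the iterated logarithm and the central limit theorem are then equivalent, and they hold if and only if two explicit norms of the observable are finite. One is the Kipnis--Varadhan norm of a reversible diffusion, and the other measures integrals along line segments. The criterion covers heavy-tailed targets, observables of infinite variance, and the Zig-Zag sampler without refreshment. For the Bouncy Particle sampler on a potential with bounded gradient and Hessian, the asymptotic variance is comparable to $\langle f,(\LL^{-1}+\LL^{-1/2})f\rangle$, where $-\LL$ generates the Langevin diffusion. The same criterion makes the batch means estimator consistent.
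\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a stationary process with marginal law $\pi$, let $f$ be integrable with $\pi(f)=0$, and put $S_T=\int_0^Tf(X_t)\,dt$. In its basic form, a strong invariance principle is a coupling of $X$ with a standard Brownian motion $W$ such that, for a finite constant $\sigma$,
\begin{equation}\label{sip}
S_T-\sigma W(T)=o\big(\sqrt{T\log\log T}\big)\quad\text{a.s.}
\end{equation}
For sums of independent copies of one centred variable, Strassen \cite{S64,S66} showed that (\ref{sip}) holds exactly when the variance is finite. For reversible Markov processes the part of the variance is played by the $H^{-1}$ norm of $f$. Its finiteness gives the functional central limit theorem, by Kipnis and Varadhan \cite{KV}, and the law of the iterated logarithm, by Wu \cite{Wu}. Without reversibility, necessary and sufficient conditions are known for Harris chains and for regenerative processes; see Chen \cite{Chen} and Glynn and Whitt \cite{GW}. These involve quantities, such as the variance of a regeneration cycle, that cannot be read off from $\pi$ and $f$.

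The Zig-Zag sampler \cite{BFR} and the Bouncy Particle sampler \cite{BVD} are non-reversible, and their error bars rest on limit theorems of this kind. Pengel and Bierkens \cite{PB} proved strong invariance principles with polynomial error terms and applied them to the output of these samplers. They assume polynomial ergodicity of sufficiently high order and $\pi(|f|^p)<\infty$ for some $p>2$. This raises the question of which pairs $(\pi,f)$ admit a Brownian approximation at all.

In dimension one the Poisson equation can be solved by hand, and Bierkens and Duncan \cite{BD} obtained precise central limit theorems. In higher dimension, the results known to us are sufficient conditions obtained from a rate of convergence; see also the survey of Bierkens \cite{B26}. The rate comes from a drift condition \cite{BRZ,DBD,DGM} or, in the presence of refreshment, from hypocoercivity \cite{ADNR}. Andrieu, Dobson and Wang \cite{ADW} extended the second method to heavy tails, and Mijatovi\'c and Niraj \cite{MN} applied it to a tempered sampler. Necessary conditions in terms of drift functions were found by Bre\v sar, Mijatovi\'c and Roberts \cite{BMR} for chains in discrete time.

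We answer the question in every dimension. To the sampler we attach a length scale $\rho(x)$, roughly the distance over which it forgets its velocity. Theorem \ref{t:sip} states that, for a broad class of observables, (\ref{sip}) holds if and only if the following two conditions are met.
\begin{itemize}
\item The function $f$ satisfies the Kipnis--Varadhan condition for the $\pi$-reversible diffusion with diffusivity $\rho$.
\item The integrals of $f$ along segments of length about $\rho$, in the directions available to the sampler, are square integrable.
\end{itemize}
Theorem \ref{t:var} bounds the asymptotic variance from both sides by the corresponding norms. No rate of ergodicity is assumed, and the canonical Zig-Zag sampler, which has no refreshment, is included.

Several consequences follow. With constant refreshment and a bounded Hessian, a square integrable observable obeys the central limit theorem for either sampler exactly when it has finite asymptotic variance for the Langevin diffusion. On a Student target with $\alpha$ degrees of freedom, the estimate of the mean obeys (\ref{sip}) if and only if $\alpha>4$ under constant refreshment, and if and only if $\alpha>3$ for the canonical Zig-Zag sampler, whatever the dimension. Finally, two moments are more than is needed. The Bouncy Particle sampler tolerates all local singularities in $L^{2d/(d+1)}$, and this exponent is sharp.

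Some of our tools are borrowed. The test function and elliptic estimate in Lemma \ref{l:key} are weighted versions of those used in hypocoercivity \cite{DMS,ADNR,BFLS}. Forward and backward martingales are used as by Lyons and Zheng \cite{LZ} and Wu \cite{Wu}. The gain of half a derivative in Theorem \ref{t:bps} is the velocity averaging effect of Golse, Lions, Perthame and Sentis \cite{GLPS}. The step that removes refreshment is Lemma \ref{l:vel}, which controls the dependence of a function on the velocity by following it around closed parallelograms. On compact sets it is combined with propagation along trajectories, in the spirit of \cite{BRZ,HL}.

Section 2 describes the samplers and our assumptions, and Section 3 introduces the Poisson equation and the two norms. The main theorems appear in Section 4. Section 5 concerns batch means, and Section 6 works out the criterion in examples. Section 7 contains the proofs.

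\section{Motivating Example: The Zig-Zag and Bouncy Particle samplers}

Let $\pi(dx)=e^{-U(x)}dx$ be a probability measure on $\RR^d$ with $U\in C^2$. We also write $\pi$ for its density, and $\jx=(1+|x|^2)^{1/2}$. Both samplers are Markov processes $Z_t=(X_t,V_t)$ on $E=\RR^d\times\V$, built from a decomposition $\nabla U=\sum_ia_i$.
\begin{itemize}
\item For the Zig-Zag sampler, $\V=\{-1,1\}^d$ and $a_i=(\partial_iU)e_i$ for $i=1,\dots,d$.
\item For the Bouncy Particle sampler, $d\ge2$, $\V$ is the sphere of radius $\sqrt d$, and there is a single term $a_1=\nabla U$.
\end{itemize}
Let $\nu$ be the uniform law on $\V$, so that $\nu(v_iv_j)=\delta_{ij}$. Put $\mu=\pi\otimes\nu$ and $\Pi u(x)=\int u(x,v)\,\nu(dv)$.

The position moves with velocity $V_t$. At rate $(v\cdot a_i(x))^+$ the velocity is replaced by its reflection $R_iv$ in the hyperplane $a_i(x)^\perp$. At a continuous rate $\gamma(x)\ge0$ it is refreshed, that is, redrawn from $\nu$. The Zig-Zag sampler with $\gamma=0$ is called canonical. We write $q(z,dz')$ for the jump kernel and $\Lambda(z)=q(z,E)$ for the total rate. The generator is
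\[
Lu=v\cdot\nabla u+Ju,\qquad Ju(z)=\int\big(u(z')-u(z)\big)\,q(z,dz').
\]
There is no explosion, since the speed is bounded and the rates are locally bounded. The law $\mu$ is invariant, and the two-sided stationary process satisfies
\begin{equation}\label{rev}
(X_{-t},-V_{(-t)-})_{t\in\RR}\overset{d}{=}(X_t,V_t)_{t\in\RR}.
\end{equation}
This symmetry is well known; see Andrieu and Livingstone \cite{AL}. It follows by comparing the density of a path with that of its reversal, using $\Lambda(x,v)-\Lambda(x,-v)=v\cdot\nabla U(x)$ and $-R_iv\cdot a_i=v\cdot a_i$. Unless stated otherwise, $Z_0$ has law $\mu$.

\begin{assumption}\label{a:erg}
For every $z\in E$, $\|P_t(z,\cdot)-\mu\|_{TV}\to0$ as $t\to\infty$.
\end{assumption}

This is in force throughout. For the canonical Zig-Zag sampler it holds if $U\in C^3$ has a non-degenerate local minimum and $U(x)\ge c\log|x|-c'$ for some $c>d$ \cite[Theorem 1]{BRZ}. If $\gamma>0$, refreshments make the process irreducible and aperiodic, which gives the convergence for $\mu$-almost every $z$. In case (R) below, this is all that is used for the stationary process.

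\begin{assumption}\label{a:scale}
There are a constant $K$ and a function $\rho:\RR^d\to(0,\infty)$, with Lipschitz constant at most $1/(10\sqrt d)$, such that
\[
\pi(1/\rho)<\infty,\qquad\rho^2\|\nabla^2U\|\le1,\qquad\rho\gamma\le K,
\]
and one of the following holds.
\begin{itemize}
\item[(R)] $\rho\gamma\ge1/K$.
\item[(Z)] The sampler is Zig-Zag, $U(x)\to\infty$ as $|x|\to\infty$, and $\rho|\nabla U|\le K$. Moreover, let $G=\{\min_i\rho|\partial_iU|\ge1/K\}$. For all $v\in\V$ and all $x$ outside some compact set with $\rho(x)|\nabla U(x)|\le25d$, the set $\{s\in[0,\rho(x)]:x+sv\notin G\}$ has length at most $\rho(x)/10$.
\end{itemize}
\end{assumption}

The last condition asks that, where $U$ is not steep, all coordinates have a non-negligible switching rate along most of each segment. The constant $K$ may always be enlarged. The following three classes satisfy Assumption \ref{a:scale}, as we check in Section 7.4.
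\begin{enumerate}[(E1)]
\item Either sampler, with $\nabla^2U$ bounded and $\gamma>0$ constant. Here $\rho$ is constant, and nothing is assumed about the tails.
\item The canonical Zig-Zag sampler, with $\pi(|\nabla U|)<\infty$, $U\to\infty$ and $\|\nabla^2U\|/|\nabla U|^2\to0$ at infinity. Here $\rho=30d/|\nabla U|$ outside a compact set. This includes all Gaussian targets and $\pi\propto\exp(-\jx^\beta)$ for every $\beta>0$.
\item The Student target $\pi\propto\jx^{-\alpha-d}$ with $\alpha>0$. We take either sampler with $\gamma\asymp\jx^{-\theta}$, where $0\le\theta\le1$, or the canonical Zig-Zag sampler, for which we set $\theta=1$. Here $\rho$ is a multiple of $\jx^\theta$.
\end{enumerate}

\section{The Poisson equation and two norms}

We call a measurable function $u$ on $E$ \emph{regular} if $s\mapsto u(x+sv,v)$ is locally absolutely continuous for $\mu$-almost every $(x,v)$, and its derivative $v\cdot\nabla u$ is locally $\mu$-integrable. Define
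\[
\Gamma u(z)=\int|u(z')-u(z)|^2q(z,dz'),\qquad\D(u)=\tfrac12\mu(\Gamma u),
\]
and let $\A$ be the class of regular $u$ with $\D(u)<\infty$. No integrability of $u$ itself is required.

Both marginals of $\mu(dz)q(z,dz')$ are absolutely continuous with respect to $\mu$. The stationary process therefore never moves along an exceptional line, and for $u\in\A$,
\begin{equation}\label{dynkin}
u(Z_t)-u(Z_0)=\int_0^tLu(Z_s)\,ds+M^u_t .
\end{equation}
Here $M^u$ is the compensated sum of the jumps of $u(Z)$. It is a martingale with stationary ergodic increments and bracket $\int_0^t\Gamma u(Z_s)\,ds$, so $\EE|M_t^u|^2=2t\D(u)$. We denote by $u_e$ and $u_o$ the even and odd parts of $u$ under $v\mapsto-v$.

An \emph{observable} is a real function $f\in L^1(\pi)$ with $\pi(f)=0$. If $-Lu=f$ has a real solution $u\in\A$, we put $\sigma_f^2=2\D(u)$. Otherwise we put $\sigma_f=\infty$. Theorem \ref{t:dich} shows that this does not depend on the choice of $u$.

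Under Assumption \ref{a:scale}, write $\|h\|_\rho^2=\mu(\rho|h|^2)$ and $\|u\|_{1/\rho}^2=\mu(|u|^2/\rho)$. The first norm in our criterion is
\[
\|f\|_{-1}=\sup\big\{\pi(fw):w\in C_c^\infty(\RR^d),\ \|\nabla w\|_\rho\le1\big\}.
\]
It is the Kipnis--Varadhan norm for the generator $\pi^{-1}\dv(\rho\pi\nabla\,\cdot\,)$. For the second norm, let
\[
I_f(x,v,t)=\int_0^tf(x+sv)\,ds,\qquad\Omega=\{x:\rho(x)|\nabla U(x)|\le K\},
\]
and define
\begin{equation}\label{xnorm}
[f]^2=\int_E\frac1{\rho(x)^2}\int_0^{\rho(x)}I_{f\one_\Omega}(x,v,t)^2\,dt\,\mu(dx,dv)+\|f\one_{\Omega^c}\|_\rho^2 .
\end{equation}
We have $\Omega=\RR^d$ in case (Z). For large $K$ the same is true in (E3), and in (E1) when $\nabla U$ is bounded. The Cauchy--Schwarz inequality and the shift bound of Section 7.2 give $[f]\le[\,|f|\,]\le C\|f\|_\rho$. Here and below, $C$ denotes constants that may depend on the sampler, the target, $\rho$ and $K$, but not on the functions under consideration.

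We call $f$ \emph{admissible} if $\|f\one_{\Omega^c}\|_\rho<\infty$ and at least one of $[f^+]$ and $[f^-]$ is finite. For example, $f$ is admissible if $\pi(\rho f^2)<\infty$. If $\Omega=\RR^d$ and $\pi(\rho)<\infty$, then every observable that is bounded from one side is admissible.

\section{Main Theorems}

We begin with a dichotomy that needs only ergodicity. It is a version, for integrable observables of our samplers, of the results in \cite{Chen,GW}. Its proof uses no regeneration.

\begin{theorem}\label{t:dich}
Let $f$ be an observable. If $\sigma_f<\infty$, then $S_T/\sqrt T\xrightarrow{d}\mathcal N(0,\sigma_f^2)$. If $\sigma_f=\infty$, then $(S_T/\sqrt T)_{T\ge1}$ is not tight, and
\[
\limsup_{T\to\infty}\frac{|S_T|}{\sqrt{T\log\log T}}=\infty\quad\text{a.s.}
\]
\end{theorem}

The main work is to determine the size of $\sigma_f$ without solving the Poisson equation.

\begin{theorem}\label{t:var}
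Let Assumption \ref{a:scale} hold. Put $r(f)=\|f\one_{\Omega^c}\|_\rho$ in case (R) and $r(f)=\min\{[f^+],[f^-]\}$ in case (Z). Then, for every observable $f$,
\begin{equation}\label{twosided}
C^{-1}\sigma_f\ \le\ \|f\|_{-1}+[f]\ \le\ C\big(\sigma_f+r(f)\big).
\end{equation}
In particular, if (R) holds and $\Omega=\RR^d$, then $\sigma_f\asymp\|f\|_{-1}+[f]$ for all observables.
\end{theorem}

\begin{theorem}\label{t:sip}
Let Assumption \ref{a:scale} hold and let $f$ be an admissible observable. The following are equivalent.
\begin{enumerate}[(i)]
\item $\|f\|_{-1}+[f]<\infty$.
\item The strong invariance principle (\ref{sip}) holds for some finite $\sigma$.
\item $\limsup_T|S_T|/\sqrt{T\log\log T}<\infty$ with positive probability.
\item $(S_{tT}/\sqrt T)_{0\le t\le1}$ converges in law in $C[0,1]$ to a multiple of Brownian motion.
\item $(S_T/\sqrt T)_{T\ge1}$ is tight.
\end{enumerate}
In that case $\sigma=\sigma_f$, and the martingale $M=M^u$, where $-Lu=f$, satisfies
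\begin{equation}\label{approx}
S_T-M_T=o(\sqrt T)\quad\text{a.s. and in }L^2(\PP_\mu).
\end{equation}
Statements (ii)--(v) then hold for every initial distribution under which $\int_0^t|f(X_s)|\,ds$ is a.s.\ finite for all $t$.
\end{theorem}

\begin{remark}
By (\ref{approx}), $\sigma_f^2=\lim_T\mathrm{Var}(S_T)/T$ is the usual asymptotic variance. For vector-valued $f$ one applies (\ref{approx}) to each coordinate and then Theorem \ref{t:berger} to the resulting vector martingale. The one-sided condition in the definition of admissibility excludes functions made of tall thin dipoles. Such a dipole contributes little to $\sigma_f$, but moves $S_T$ a long way while it is being crossed.
\end{remark}

For the Bouncy Particle sampler, averaging over all directions turns (\ref{xnorm}) into a Sobolev norm. Let $\LL=-\Delta+\nabla U\cdot\nabla$, a non-negative self-adjoint operator on $L^2(\pi)$.

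\begin{theorem}\label{t:bps}
Consider the Bouncy Particle sampler with constant $\gamma>0$, and let $\nabla U$ and $\nabla^2U$ be bounded. Then, uniformly over all observables,
\[
\sigma_f\asymp\|f\|_{-1}+\|f\sqrt\pi\|_{H^{-1/2}(\RR^d)}.
\]
For observables in $L^2(\pi)$ this reads $\sigma_f^2\asymp\langle f,(\LL^{-1}+\LL^{-1/2})f\rangle_{L^2(\pi)}$.
\end{theorem}

The Langevin diffusion has asymptotic variance $2\langle f,\LL^{-1}f\rangle$. Up to constants, the sampler therefore behaves like that diffusion at low frequencies, and like the process generated by $-\sqrt\LL$ at high frequencies.

\section{Analysis of batch means}

Split $[0,T]$ into $k=\lfloor T/\ell\rfloor$ batches of length $\ell=\ell_T$. The batch means estimator, which does not depend on the centring of $f$, is
\[
\hat\sigma_T^2=\frac1{(k-1)\ell}\sum_{i=1}^k\Big(S_{i\ell}-S_{(i-1)\ell}-\frac{S_{k\ell}}k\Big)^2 .
\]
In \cite{PB}, almost sure convergence is obtained under a lower bound on $\ell_T$ that depends on the approximation error. For convergence in mean, which suffices for confidence intervals at a fixed time, no such bound is needed.

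\begin{theorem}\label{t:bm}
Let the equivalent conditions of Theorem \ref{t:sip} hold. If $\ell_T\to\infty$ and $T/\ell_T\to\infty$, then $\EE_\mu|\hat\sigma_T^2-\sigma_f^2|\to0$. If $\sigma_f>0$, then also $S_T/(\hat\sigma_T\sqrt T)\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
As a function of the path $S$, the quantity $\hat\sigma_T$ is a seminorm. By (\ref{approx}),
\[
\EE\,\hat\sigma_T^2(S-M)\le2\,\EE(S_\ell-M_\ell)^2/\ell\to0,
\]
so we may replace $S$ by $M$. The variables $M_\ell^2/\ell$ converge in law and have the same mean as their limit, so they are uniformly integrable. Write $\Delta_i$ for the increment over batch $i$. Then $((\Delta_iM)^2-\Delta_i\langle M\rangle)/\ell$ is a uniformly integrable array of martingale differences, and its average over $i\le k$ tends to zero in $L^1$. By the ergodic theorem, $\langle M\rangle_{k\ell}/(k\ell)\to\sigma_f^2$ in $L^1$. The correction due to the sample mean is non-negative and has expectation $\sigma_f^2/(k-1)$. The last claim follows from Theorem \ref{t:dich}.
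\end{proof}

\section{Heavy tails and singular observables}

\subsection{Application to the tails of the target}

Every square integrable observable is admissible in (E1) and has $[f]<\infty$. Theorem \ref{t:sip} therefore gives the following.

\begin{corollary}\label{c:kv}
In (E1), an observable $f\in L^2(\pi)$ satisfies (\ref{sip}), or the central limit theorem, if and only if $\langle f,\LL^{-1}f\rangle<\infty$.
\end{corollary}

The condition is the same for both samplers and for every refreshment rate. To do better on heavy tails, the refreshment must decay or be switched off.

\begin{corollary}\label{c:student}
In (E3), let $f$ be an observable with $|f|\le c_1\jx^a$ for some $a\ge0$. Suppose that $f\ge c_2|x|^a$, with $c_2>0$, on a non-empty open cone outside a ball. Then (\ref{sip}), or the central limit theorem, holds if and only if
\[
\alpha>2a+2-\theta .
\]
\end{corollary}

For the probability of a half-space the thresholds are thus $\alpha>2$ with constant refreshment and $\alpha>1$ for the canonical Zig-Zag sampler. On lighter tails, only the local condition matters for the canonical sampler.

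\begin{corollary}\label{c:light}
In (E2), an admissible observable satisfies (\ref{sip}) if and only if $[f]<\infty$. In particular, $\pi(\rho f^2)<\infty$ is sufficient. For a Gaussian target it suffices that $\pi(f^2/\jx)<\infty$.
\end{corollary}

\subsection{Application to observables of infinite variance}

\begin{corollary}\label{c:sing}
Consider the Bouncy Particle sampler in (E1), and let $\pi$ satisfy a Poincar\'e inequality. Let $f$ be an observable that is square integrable outside a compact set. The central limit theorem holds if and only if $f\in H^{-1/2}_{loc}$. The strong invariance principle holds if $f\in L^{2d/(d+1)}_{loc}$, and no smaller exponent has this property.
\end{corollary}

Here the two samplers differ. In the same setting, let $d=2m$ and $x=(y,y')\in\RR^m\times\RR^m$. Consider the centred version of the pair interaction
\begin{equation}\label{pair}
\chi(x)\,|y-y'|^{-a},\qquad0<a<m,
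\end{equation}
where $0\le\chi\in C_c^\infty$ and $\chi(0)>0$. The central limit theorem and (\ref{sip}) hold if and only if $a<(m+1)/2$ for the Bouncy Particle sampler, and if and only if $a<m/2$ for the Zig-Zag sampler. The latter is also the threshold for independent sampling. For the inverse distance between two points in the plane, the Bouncy Particle sampler is the only one of the three with error of order $T^{-1/2}$.

\subsection{Discussion and suggestions for further research}

The error term in (\ref{sip}) is weaker than the polynomial ones in \cite{PB}, as one expects under a necessary condition. It would be natural to characterise the error $o(T^{1/p})$ by $L^p$ analogues of the two norms. We have not tracked the dependence of the constants on $d$. Our criterion is also silent on observables with $\|f\one_{\Omega^c}\|_\rho=\infty$ for every $K$. For the Bouncy Particle sampler with constant refreshment on a Gaussian target, their analysis would have to account for trajectories that glide along level sets of $U$.

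\section{Proofs}

\subsection{Theorem \ref{t:dich}}

We use the following classical result.

\begin{theorem}[Billingsley \cite{Bil}; Berger \cite{Berger}]\label{t:berger}
Let $(M_n)$ be an $\RR^k$-valued martingale with $M_0=0$ and stationary, ergodic, square integrable increments of covariance $\Sigma$. Then $M$ satisfies the functional central limit theorem with covariance $\Sigma$. On an enlarged probability space, $M_n-\Sigma^{1/2}W(n)=o(\sqrt{n\log\log n})$ a.s.\ for a standard Brownian motion $W$.
\end{theorem}

Identically distributed square integrable variables $Y_n$ satisfy $Y_n=o(\sqrt n)$ a.s. By this fact and Doob's inequality, Theorem \ref{t:berger} extends to the martingales $M^u$ in continuous time.

\begin{lemma}\label{l:fk}
Let $c,k\in L^1(\mu)$ be complex valued, with $|k|$ bounded by a multiple of $\re c$. Then
\[
u(z)=\EE_z\int_0^\infty\exp\Big(-\int_0^tc(Z_s)\,ds\Big)k(Z_t)\,dt
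\]
is a bounded element of $\A$. It satisfies $cu-Lu=k$ and $\D(u)=-\re\mu(\bar uLu)$.
\end{lemma}

\begin{proof}
Boundedness is clear. Take a line $z_s=(x+sv,v)$ along which $c$ and $k$ are locally integrable, and put $m(t)=\exp(-\int_0^t(c+\Lambda)(z_s)\,ds)$. Conditioning on the first jump gives
\[
u(z_0)=m(t)u(z_t)+\int_0^tm(s)(k+qu)(z_s)\,ds .
\]
Hence $u$ is regular and $Lu=cu-k\in L^1(\mu)$. We have $L|u|^2=2\re(\bar uLu)+\Gamma u$. On the event $\{|X_0|\le n\}$ the rates are bounded up to time $1$, so Dynkin's formula applies to $|u|^2$ on this event. Letting $n\to\infty$ and using stationarity, we get $2\re\mu(\bar uLu)+\mu(\Gamma u)=0$.
\end{proof}

\begin{lemma}\label{l:closed}
Let $u_n\in\A$ be real, with $\sup_n\D(u_n)<\infty$ and $-Lu_n\to h$ in $L^1(\mu)$. Then $-Lu=h$ for some $u\in\A$ with $\D(u)\le\limsup_n\D(u_n)$.
\end{lemma}

\begin{proof}
The jumps $u_n(z')-u_n(z)$ are bounded in $L^2(\mu(dz)q(z,dz'))$. By Mazur's lemma we may pass to convex combinations and assume that they converge strongly. Then $M^{u_n}_t$ converges in $L^2$. By (\ref{dynkin}), $u_n(Z_t)-u_n(Z_0)$ converges in probability for each $t$.

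The law of $(Z_0,Z_t)$ tends to $\mu\otimes\mu$ in total variation as $t\to\infty$. Therefore $u_n(z')-u_n(z)$ is Cauchy in $\mu\otimes\mu$-measure. After subtracting constants and taking a subsequence, $u_n\to u$ almost everywhere, and the limiting jumps are those of $u$.

The rates are locally bounded, so $Ju_n\to Ju$ in $L^2_{loc}$. Thus $v\cdot\nabla u_n\to-h-Ju$ in $L^1_{loc}$. Along a further subsequence the convergence of $u_n$ is locally uniform on almost every line. So $u$ has a regular version, and $-Lu=h$.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:dich}}

\begin{proof}
If $-Lu=f$ with $u\in\A$, then $S_T=M_T^u+u(Z_0)-u(Z_T)$. The last two terms are tight, so the central limit theorem follows from Theorem \ref{t:berger}. From now on let $\sigma_f=\infty$.

\emph{Step 1: failure of tightness.} Let $\tau$ be an independent exponential time of rate $\lambda$. Fix $a\ne0$, and put $\omega=a\sqrt\lambda$ and $\varphi_\lambda(z)=\EE_ze^{i\omega S_\tau}$. Lemma \ref{l:fk}, with $c=\lambda-i\omega f$ and $k=\lambda$, gives
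\[
-L\varphi_\lambda=\lambda(1-\varphi_\lambda)+i\omega f\varphi_\lambda,\qquad\D(\varphi_\lambda)=\lambda\,\mu\big(\re\varphi_\lambda-|\varphi_\lambda|^2\big)\le\lambda .
\]
By (\ref{dynkin}), $\varphi_\lambda(Z_t)-\varphi_\lambda(Z_0)\to0$ in probability as $\lambda\to0$, for each $t$. As in Lemma \ref{l:closed}, it follows that $\varphi_\lambda-\mu(\varphi_\lambda)\to0$ in measure.

Suppose that $\mu(\varphi_\lambda)\to b\ne0$ along a sequence. The functions $u_\lambda=\re(\varphi_\lambda/(ib\omega))$ then satisfy $\D(u_\lambda)\le|ab|^{-2}$ and, by dominated convergence, $-Lu_\lambda\to f$ in $L^1$. Lemma \ref{l:closed} gives $\sigma_f<\infty$, a contradiction. Hence $\EE e^{ia\sqrt\lambda S_\tau}\to0$ for every $a\ne0$. Integrating in $a$ against a Gaussian density, we obtain
\begin{equation}\label{escape}
\sqrt\lambda\,|S_\tau|\to\infty\quad\text{in probability}.
\end{equation}
This rules out tightness.

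\emph{Step 2: failure of the law of the iterated logarithm.} Fix $B>0$ and $0<\eta\le1/100$. By (\ref{escape}) with $\lambda=1/\ell$, for every large $\ell$ there are $T\in[\ell,2\ell]$ and a sign $\varsigma$ such that $\PP_\mu(\varsigma S_T>2B\sqrt\ell)\ge2/5$. Choose $t_0$ and then $R$ so that
\[
D=\Big\{z:\|P_{t_0}(z,\cdot)-\mu\|_{TV}\le\eta,\ \ \PP_z\Big(\int_0^{t_0}|f(X_s)|\,ds>R\Big)\le\eta\Big\}
\]
has $\mu(D)\ge1-\eta$. For $z\in D$ and large $\ell$,
\[
\PP_z\big(\varsigma S_{t_0+T}>B\sqrt\ell,\ Z_{t_0+T}\in D\big)\ge2/5-3\eta\ge e^{-1}.
\]
Iterate this $m=\lfloor\log j\rfloor$ times, with $\ell=2^j/(3m)$. For large $j$ we find that, given the path up to time $2^j$, the event
\[
\sup_{2^j\le t\le2^{j+1}}|S_t-S_{2^j}|>B\sqrt{m2^j/3}
\]
has probability at least $j^{-1}\one_D(Z_{2^j})$.

On the event that $\sum_jj^{-1}\one_D(Z_{2^j})$ converges, the logarithmic averages of $\one_{D^c}(Z_{2^j})$ tend to one. By Fatou's lemma this event has probability at most $\eta$. The conditional Borel--Cantelli lemma shows that the upper limit in the theorem is at least $B/5$ with probability at least $1-\eta$. Let $\eta\to0$ and $B\to\infty$.
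\end{proof}

\subsection{Theorem \ref{t:var}}

All functions are now real, and Assumption \ref{a:scale} holds. We first record four elementary facts.

\emph{Shifts.} For $|y|\le\sqrt d$, the map $x\mapsto x+\rho(x)y$ is a bi-Lipschitz bijection. Its Jacobian and the ratio $\rho(x+\rho(x)y)/\rho(x)$ both lie in $[0.9,1.1]$. Suppose that the ball of radius $\sqrt d\,\rho(x)$ about $x$ meets $\Omega$. By the Hessian bound it is then contained in $\Omega'=\{\rho|\nabla U|\le K'\}$, for a constant $K'$, and $\pi$ varies on it by a bounded factor. Restricted to such $x$, composition with the shift is therefore bounded for $\|\cdot\|_\rho$ and $\|\cdot\|_{1/\rho}$, uniformly in $y$. We call this the \emph{shift bound}. On $\Omega'$ we have $\Lambda\le C/\rho$, so
\begin{equation}\label{Jbound}
\|\one_{\Omega'}Ju\|_\rho^2\le C\D(u).
\end{equation}

\emph{Cut-offs.} Since $\rho\le C\jx$, there are $\chi_n\in C_c^\infty$ with $0\le\chi_n\uparrow1$ and $\rho|\nabla\chi_n|\le C/n$. One can take a fixed function of $n^{-1}\log\jx$. In particular $\|\nabla\chi_n\|_\rho\to0$.

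\emph{Integration by parts.} If $u\in\A$, $u-\Pi u\in L^2_{loc}$ and $w\in C_c^\infty(\RR^d)$, then
\begin{equation}\label{ibp}
\mu(wLu)=-\mu(u_o\,v\cdot\nabla w),\qquad\text{so that}\qquad|\mu(wLu)|\le\|u_o\|_{1/\rho}\|\nabla w\|_\rho .
\end{equation}
Indeed, the substitutions $v\mapsto R_iv$ give $\Pi Ju=-\Pi(u_o\,v\cdot\nabla U)$. By parity $\mu(w\,v\cdot\nabla u)=\mu(w\,v\cdot\nabla u_o)$, and we integrate this by parts along lines.

\emph{Time change.} Let $\vartheta$ be the inverse of $t\mapsto\int_0^tds/\rho(X_s)$, and put $\check Z_s=Z_{\vartheta(s)}$. This Markov process is stationary and ergodic under the probability measure $\check\mu$ proportional to $\mu/\rho$. Moreover $\vartheta(s)/s\to1/\pi(1/\rho)$ a.s. The laws $\PP_\mu$ and $\PP_{\check\mu}$ have the same null sets.

The first lemma removes the singular part of an observable.

\begin{lemma}\label{l:dec}
Let $f\in L^1(\pi)$ with $[f]<\infty$. Then $f=-Lg+h$, where $g\in\A$, $\mu(h)=\pi(f)$ and
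\[
\|g\|_{1/\rho}+\D(g)^{1/2}+\|h\|_\rho+\|f-\Pi h\|_{-1}\le C[f].
\]
\end{lemma}

\begin{proof}
We put $f\one_{\Omega^c}$ into $h$, and so may assume that $f$ vanishes outside $\Omega$. Fix $\chi\in C_c^\infty(0,1)$ with integral one, and define
\[
g(x,v)=\int_0^1\chi(t)\,I_f(x,v,t\rho(x))\,dt .
\]
On a line $s\mapsto x+sv$, let $F$ be a primitive of $f$, let $\rho_s=\rho(x+sv)$, and put $k(s,t)=\chi((t-s)/\rho_s)/\rho_s$. Then $g(x+sv,v)=\int k(s,t)F(t)\,dt-F(s)$. Since $\int k(s,t)\,dt=1$, differentiation gives $v\cdot\nabla g=-f+h_0$, where
\[
h_0(x+sv,v)=\int\partial_sk(s,t)\,\big(F(t)-F(s)\big)\,dt .
\]
We have $|\partial_sk|\le C\rho_s^{-2}\one\{s\le t\le s+\rho_s\}$. By the Cauchy--Schwarz inequality, $\|g\|_{1/\rho}+\|h_0\|_\rho\le C[f]$.

The function $g$ vanishes for $x\notin\Omega'$, and the reflections and refreshments preserve $\nu$. Hence $\D(g)^{1/2}+\|Jg\|_\rho\le C\|g\|_{1/\rho}$, and we take $h=h_0+Jg$. By (\ref{ibp}), $|\mu((f-h)w)|\le\|g\|_{1/\rho}\|\nabla w\|_\rho$, which bounds $\|f-\Pi h\|_{-1}$. Finally $h\in L^1(\mu)$ because $\pi(1/\rho)<\infty$, and the choice $w=\chi_n$ gives $\mu(h)=\pi(f)$.
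\end{proof}

The next lemma shows that a function of finite energy cannot depend much on the velocity. Only the positive part of $Lu$ enters, which will matter for the necessity of the criterion.

\begin{lemma}\label{l:vel}
For $u\in\A$ we have $\|u-\Pi u\|_{1/\rho}\le CN$, where $N=\D(u)^{1/2}+\|(Lu)^+\|_\rho$. In case (R) the second term of $N$ can be omitted.
\end{lemma}

\begin{proof}
In case (R), the refreshments alone give $\D(u)\ge\mu(\gamma(u-\Pi u)^2)$.

Assume (Z), and define
\[
e(x)=\max_{v,v'}\big(u(x,v)-u(x,v')\big),\qquad\delta=(\rho\,\Pi\Gamma u)^{1/2},\qquad\phi=(v\cdot\nabla u)^+ .
\]
Then $\|\delta\|_{1/\rho}+\|\phi\|_\rho\le CN$ by (\ref{Jbound}), and we must bound $\|e\|_{1/\rho}$. One of the states $(x,v)$ and $(x,R_iv)$ jumps to the other at rate at least $|\partial_iU(x)|$. Therefore
\begin{equation}\label{flip}
\big(\rho(x)|\partial_iU(x)|\big)^{1/2}\,|u(x,R_iv)-u(x,v)|\le C\delta(x).
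\end{equation}
In particular, $e\le C\delta$ on $G$.

For $a,b\in\V$ and $s,t\ge0$, follow the closed path
\[
x\ \to\ x+tb\ \to\ x+sa+tb\ \to\ x+sa\ \to\ x,
\]
whose velocities are $b,a,-b,-a$. Along a side, $u$ increases by at most the integral of $\phi$. At a corner it changes by at most $e$. Thus
\begin{equation}\label{loop}
u(x,-a)-u(x,b)\le e(x+tb)+e(x+sa+tb)+e(x+sa)+\oint\phi .
\end{equation}
If $s/\rho(x)$ and $t/\rho(x)$ are fixed numbers in $[0,1/2]$, this holds for almost every $x$, and the shift bound gives $\|\oint\phi\|_{1/\rho}\le CN$.

Let $D_0$ be a large closed ball. Split its complement into the set $D_1$ where $\rho|\nabla U|<20d$ and the remaining set $D_2$.

\emph{The set $D_0$.} Since $U\to\infty$, the function $U(x)-\sum_i\arctan x_i$ has a minimiser. No $\partial_iU$ vanishes there, so $e\le C\delta$ on a ball $B$ around it. For a segment inside $B$ and $s\ge0$,
\[
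\Pi u(x+sv)-\Pi u(x)\le e(x)+e(x+sv)+\int_0^s\phi(x+tv,v)\,dt .
\]
Every small vector is a combination of the elements of $\V$ with small non-negative coefficients. Chaining the last inequality and using the symmetry between $x$ and $x'$, we get
\[
\iint_{B_0\times B_0}(\Pi u(x)-\Pi u(x'))^2\,dx\,dx'\le CN^2
\]
for a small concentric open ball $B_0$. Hence $\|u-c\|_{L^2(B_0\times\V)}\le CN$ for some constant $c$.

Suppose that $(u-c)^+$ has $L^2$ norm at most $CN$ in a neighbourhood of $(x,v)$. The same then holds, with another $C$, near $(x+sv,v)$ for each $s\ge0$. It also holds near $(x,R_iv)$ if $\partial_iU(x)\ne0$, and near every $(x,v')$ if $\gamma(x)>0$. The same rules apply to $(u-c)^-$, with $s\le0$.

By Assumption \ref{a:erg}, every state $(x,v)$ is joined to $B_0\times\V$ by finitely many forward segments and jumps of this kind. Following this path backwards controls $(u-c)^-$ near $(x,v)$. Reversing such a path from $(x,-v)$ gives a forward path from $B_0\times\V$ to $(x,v)$, which controls $(u-c)^+$. By compactness, $\|e\one_{D_0}\|_{1/\rho}\le CN$.

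\emph{The set $D_1$.} Let $x\in D_1$, and let $s,t$ be independent and uniform on $[0,\rho(x)/2]$. By the Hessian bound, $\rho|\nabla U|\le25d$ at $x+sa$. If $D_0$ is large enough, the last condition in (Z) applies at both $x$ and $x+sa$. The corners $x+sa$, $x+tb$ and $x+sa+tb$ then lie outside $G$ with probabilities at most $1/5$, $1/5$ and $1/4$. So all three lie in $G$ with probability at least $1/3$. Average (\ref{loop}) over this event, use $e\le C\delta$ on $G$, and maximise over $a$ and $b$. The shift bound gives $\|e\one_{D_1}\|_{1/\rho}\le CN$.

\emph{The set $D_2$.} Let $x\in D_2$. Call $a\in\V$ \emph{downhill} if $a_i\partial_iU(x)<0$ for every $i$ with $\rho(x)|\partial_iU(x)|\ge1$. By (\ref{flip}), these coordinates can be reset at cost $C\delta(x)$, so
\[
e(x)\le C\delta(x)+\max_{a,b\text{ downhill}}\big(u(x,-a)-u(x,b)\big).
\]
For downhill $a$ we have $\rho(x)\,a\cdot\nabla U(x)\le-18d$. By the Hessian bound, $\rho(x)\,a\cdot\nabla U\le-16d$ on the ball of radius $\sqrt d\,\rho(x)$ about $x$.

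Apply (\ref{loop}) with $s=t=\rho(x)/2$. At each of the three corners, $U$ is at most $U(x)-8d$. Restricted to those $x\in D_2$ for which $a$ and $b$ are downhill, each of the three shifts therefore has norm at most $2e^{-4d}$ for $\|\cdot\|_{1/\rho}$. The resulting pointwise bound on $e(x)$ remains true when $e$ is replaced on both sides by $e\wedge n$, which has finite norm. Summing over the $4^d$ pairs $(a,b)$ and adding the bounds on $D_0$ and $D_1$, we obtain
\[
\|e\wedge n\|_{1/\rho}\le CN+6\cdot4^d\exp(-4d)\,\|e\wedge n\|_{1/\rho}\le CN+\tfrac12\|e\wedge n\|_{1/\rho}.
\]
Absorb the last term and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{l:key}
Let $u\in\A$ be bounded, with $\|Lu\|_\rho<\infty$, and let $\|h\|_\rho+\|\Pi h\|_{-1}<\infty$. Then
\[
|\mu(hu)|\le C\big(\|h\|_\rho+\|\Pi h\|_{-1}\big)\big(\D(u)^{1/2}+\|Lu\|_\rho\big).
\]
\end{lemma}

\begin{proof}
Let $N$ now denote the last factor, and put $u^\perp=u-\Pi u$. By Lemma \ref{l:vel}, $\|u^\perp\|_{1/\rho}\le CN$.

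\emph{Step 1: an elliptic estimate.} For $w\in C_c^\infty$ put $\xi=\rho\nabla w$ and $\psi=\nabla U\cdot\xi-\dv\xi$. Two integrations by parts give
\[
\pi(\rho\psi^2)=\pi(\psi\,\xi\cdot\nabla\rho)+\sum_{i,j}\pi\big(\partial_i(\rho\xi_j)\,\partial_j\xi_i\big)+\pi\big(\rho\,\xi\cdot\nabla^2U\,\xi\big).
\]
This is first obtained for smooth compactly supported fields, and extends to Lipschitz ones by approximation in $H^1$. Since $|\partial_i\xi_j-\partial_j\xi_i|\le C|\xi|/\rho$, we have $\sum_{i,j}\partial_i\xi_j\partial_j\xi_i\ge|\nabla\xi|^2-C|\xi|^2/\rho^2$. The Hessian bound then yields $\|\nabla\xi\|_\rho\le C(\|\psi\|_\rho+\|\xi\|_{1/\rho})$. Next,
\[
\big\||\nabla U|\,\xi\big\|_\rho^2=\pi\big(\dv(\rho|\xi|^2\nabla U)\big)\le C\|\xi\|_{1/\rho}^2+C\big(\|\xi\|_{1/\rho}+\|\nabla\xi\|_\rho\big)\big\||\nabla U|\,\xi\big\|_\rho .
\]
Together these bounds give
\begin{equation}\label{ell}
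\|\nabla\xi\|_\rho+\big\||\nabla U|\,\xi\big\|_\rho\le C\big(\|\psi\|_\rho+\|\xi\|_{1/\rho}\big).
\end{equation}

\emph{Step 2: testing against $v\cdot\xi$.} Integrate by parts along lines, and use $\nu(v_iv_j)=\delta_{ij}$ and $Ju=Ju^\perp$. This gives
\[
\mu\big((v\cdot\xi)Lu\big)=\pi(\psi\,\Pi u)+\mu\Big(u^\perp\big\{(v\cdot\nabla U)(v\cdot\xi)-v\cdot(\nabla\xi)v\big\}\Big)+\mu\big((v\cdot\xi)Ju^\perp\big).
\]
The last two terms are bounded by $C\mu\big(|u^\perp|\,\{|\nabla\xi|+(|\nabla U|+1/\rho)|\xi|\}\big)$. By (\ref{ell}),
\begin{equation}\label{tested}
|\pi(\psi\,\Pi u)|\le CN\big(\|\psi\|_\rho+\|\xi\|_{1/\rho}\big).
\end{equation}

\emph{Step 3: smoothing $\Pi u$.} The operator $Hw=\rho\psi$ is symmetric and non-negative on $L^2(\pi/\rho)$, with quadratic form $\|\nabla w\|_\rho^2=\|\xi\|_{1/\rho}^2$. It is essentially self-adjoint on $C_c^\infty$. Indeed, a function $p$ orthogonal to $(1+H)C_c^\infty$ lies in $H^1_{loc}$ by elliptic regularity. Testing its equation with $\chi_n^2p$ gives $\|\chi_np\|_{1/\rho}\le\|p\nabla\chi_n\|_\rho\to0$.

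Hence (\ref{tested}) extends to all $w$ in the domain of the closure of $H$. Take $w=(1+H)^{-1}\Pi u$. The left side of (\ref{tested}) becomes $\|Hw\|_{1/\rho}^2+\|\nabla w\|_\rho^2$, so both of these norms are at most $CN$. Since $u=u^\perp+Hw+w$, and $w$ is a limit of test functions in the graph norm,
\[
|\mu(hu)|\le\|h\|_\rho\big(\|u^\perp\|_{1/\rho}+\|Hw\|_{1/\rho}\big)+\|\Pi h\|_{-1}\|\nabla w\|_\rho .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{t:var}}

\begin{proof}
\emph{Upper bound on $\sigma_f$.} Let $B=\|f\|_{-1}+[f]<\infty$. By Lemma \ref{l:dec}, $f=-Lg+h$ with $\mu(h)=0$ and $\D(g)^{1/2}+\|h\|_\rho+\|\Pi h\|_{-1}\le CB$.

For $\lambda>0$ choose a bounded function $k_\lambda$ with $\|k_\lambda-\rho h\|_{1/\rho}\le\lambda^2$, and put
\[
u_\lambda(z)=\EE_z\int_0^\infty e^{-\lambda s}k_\lambda(\check Z_s)\,ds .
\]
Stationarity of $\check Z$ gives $\lambda\|u_\lambda\|_{1/\rho}\le\|k_\lambda\|_{1/\rho}$. Since $\check\mu(\rho h)=0$, the mean ergodic theorem gives $\lambda\|u_\lambda\|_{1/\rho}\to0$ as $\lambda\to0$.

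Lemma \ref{l:fk}, with $c=\lambda/\rho$ and $k=k_\lambda/\rho$, shows that $-Lu_\lambda=(k_\lambda-\lambda u_\lambda)/\rho$. This tends to $h$ in $\|\cdot\|_\rho$, and hence in $L^1(\mu)$. The same lemma and Lemma \ref{l:key} give
\[
\D(u_\lambda)\le\mu(k_\lambda u_\lambda/\rho)=\mu(hu_\lambda)+o(1)\le CB\big(\D(u_\lambda)^{1/2}+B\big)+o(1).
\]
Thus $\limsup_{\lambda\to0}\D(u_\lambda)\le CB^2$. Lemma \ref{l:closed} provides $u'\in\A$ with $-Lu'=h$ and $\D(u')\le CB^2$. Then $u=u'+g$ solves $-Lu=f$, so $\sigma_f\le CB$.

\emph{Lower bound on $\sigma_f$.} Let $-Lu=f$ with $u\in\A$, and let $r(f)<\infty$. We claim that
\begin{equation}\label{odd}
\|u_o\|_{1/\rho}\le\|u-\Pi u\|_{1/\rho}\le C\big(\sigma_f+r(f)\big).
\end{equation}
In case (R) this is Lemma \ref{l:vel}. In case (Z) we may assume that $r(f)=[f^-]$. Write $f^-=-Lg+h$ as in Lemma \ref{l:dec}. Then $L(u+g)=h-f^+\le h$, and Lemma \ref{l:vel} applied to $u+g$ gives (\ref{odd}).

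By (\ref{ibp}), $\|f\|_{-1}\le\|u_o\|_{1/\rho}$. The even part of the Poisson equation is $f=-v\cdot\nabla u_o-(Ju)_e$. Integrating it along a segment, we get
\begin{equation}\label{line}
I_f(x,v,t)=u_o(x,v)-u_o(x+tv,v)-\int_0^t(Ju)_e(x+sv,v)\,ds .
\end{equation}
Only segments that meet $\Omega$ contribute to the integral in (\ref{xnorm}), and $I_{f\one_\Omega}=I_f-I_{f\one_{\Omega^c}}$. The shift bound and (\ref{Jbound}) therefore give
\[
[f]\le C\big(\|u_o\|_{1/\rho}+\sigma_f+\|f\one_{\Omega^c}\|_\rho\big).
\]
With (\ref{odd}), this proves (\ref{twosided}).
\end{proof}

\subsection{Proof of Theorem \ref{t:sip}}

\begin{proof}
Admissibility gives $r(f)<\infty$. By Theorem \ref{t:var}, (i) is equivalent to $\sigma_f<\infty$. By Theorem \ref{t:dich}, each of (ii)--(v) implies $\sigma_f<\infty$. Conversely, (\ref{approx}) and Theorem \ref{t:berger} imply (ii)--(v). It therefore suffices to derive (\ref{approx}) from (i).

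Let $-Lu=f$ and $M=M^u$, so that $S_T-M_T=u(Z_0)-u(Z_T)$. By (\ref{odd}), $u_o\in L^2(\check\mu)$. Admissibility and (i) give $[\,|f|\,]<\infty$, so $|f|=-Lg+h$ as in Lemma \ref{l:dec}. By (\ref{dynkin}),
\begin{equation}\label{zeta}
\zeta:=\int_0^{\vartheta(1)}|f(X_t)|\,dt=g(\check Z_0)-g(\check Z_1)+M^g_{\vartheta(1)}+\int_0^1(\rho h)(\check Z_s)\,ds\ \in L^2(\PP_{\check\mu}).
\end{equation}
Here we used $\EE_{\check\mu}\langle M^g\rangle_{\vartheta(1)}=2\D(g)/\pi(1/\rho)$.

\emph{Step 1: the even part of $u$.} Put $\tilde u(x,v)=u(x,-v)$ and $\tilde M_t=S_t+\tilde u(Z_0)-\tilde u(Z_t)$. By (\ref{rev}), the increments of $\tilde M$, read backwards in time, form a martingale with the same law as $M$. Moreover,
\begin{equation}\label{fb}
2\big(u_e(Z_t)-u_e(Z_0)\big)=M_t-\tilde M_t .
\end{equation}
Choose a set $D$ with $\mu(D)>0$ on which $u_e$ is bounded. Let $\tau$ be the first positive integer time at which $Z$ is in $D$. Doob's inequality and Kac's formula give
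\[
\EE\Big[\one_D(Z_0)\sup_{t\le\tau}M_t^2\Big]\le4\,\EE\Big[\one_D(Z_0)\sum_{j=1}^\tau(M_j-M_{j-1})^2\Big]=4\sigma_f^2 .
\]
The same bound holds for $\tilde M$, run backwards from a visit to $D$ until the preceding visit. Given $Z_0\in D$, the excursions between successive visits form a stationary sequence. By (\ref{fb}), the suprema of $|u_e(Z_t)|$ over these excursions are identically distributed and square integrable. At most $t+1$ excursions have begun by time $t$. Hence $u_e(Z_t)=o(\sqrt t)$ a.s.

The family $M_T^2/T$ is uniformly integrable, since it converges in law and has the same mean as its limit. The same is true of $\tilde M_T^2/T$. As the left side of (\ref{fb}) is tight, we also get $\EE(u_e(Z_T)-u_e(Z_0))^2=o(T)$.

\emph{Step 2: almost sure approximation.} Since $u_o\in L^2(\check\mu)$, we have $u_o(\check Z_n)=o(\sqrt n)$ a.s. With Step 1 this gives $u(\check Z_n)=o(\sqrt n)$. The oscillation of $u(Z)$ on $[\vartheta(n),\vartheta(n+1)]$ is at most the sum of the oscillations of $S$ and $M$. Under $\PP_{\check\mu}$ these are stationary in $n$. They are square integrable, by (\ref{zeta}) and Doob's inequality. So $u(Z_T)=o(\sqrt T)$ a.s.

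\emph{Step 3: approximation in $L^2$.} Let $F_T=\{\rho(X_0)>2T\}$, so that $\PP(F_T)\to0$. Outside $F_T$, both $\rho(X_0)$ and $\rho(X_T)$ are at most $3T$. By dominated convergence, $\mu(u_o^2\one_{\{\rho\le3T\}})=o(T)$. Together with Step 1, this gives $\EE[(S_T-M_T)^2;F_T^c]=o(T)$.

Uniform integrability gives $\EE[M_T^2;F_T]=o(T)$. On $F_T$ we have $\rho(X_t)>T$ for $t\le T$, so the new clock advances by less than one during $[0,T]$. Put $m(z)=\EE_z\zeta$. By the Markov property,
\[
\EE[S_T^2;F_T]\le2T\,\mu\big(|f|\,m\,\one_{\{\rho>T\}}\big).
\]
This is $o(T)$, because
\[
\frac{\mu(|f|m)}{\pi(1/\rho)}=\EE_{\check\mu}\int_0^1(\rho|f|)(\check Z_s)\int_s^{s+1}(\rho|f|)(\check Z_t)\,dt\,ds\le2\,\EE_{\check\mu}\zeta^2<\infty .
\]
This proves (\ref{approx}).

Finally, under Assumption \ref{a:erg} a copy of $Z$ with any initial distribution can be coupled to agree with a stationary copy after an a.s.\ finite time \cite[Chapter 6]{Thor}. The two integrals $S_T$ then differ by a finite random constant for all large $T$, which gives the last claim.
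\end{proof}

\subsection{Theorem \ref{t:bps} and the examples}

\subsubsection{Proof of Theorem \ref{t:bps}}

\begin{proof}
We first work in (E1), with constant $\rho$ and either sampler. Let $f\in L^1(\pi)$ vanish outside $\Omega$, and put $F=f\sqrt\pi$. On a segment that meets $\Omega$, the function $m(s)=(\pi(x+sv)/\pi(x))^{1/2}$ and its reciprocal are bounded with bounded derivative. Integration by parts gives
\[
I_F(x,v,t)=\sqrt{\pi(x)}\,\Big(m(t)I_f(x,v,t)-\int_0^tm'(s)I_f(x,v,s)\,ds\Big),
\]
and there is a similar formula for $I_f$ in terms of $I_F$. Hence
\[
[f]^2\asymp\int_\V\int_{\RR^d}\int_0^\rho I_F(x,v,t)^2\,dt\,dx\,\nu(dv).
\]
If the right side is finite, then $F\in H^{-1}(\RR^d)$, by the construction in Lemma \ref{l:dec} for one fixed $v$. Moreover $\int_0^\rho|\int_0^te^{is\omega}ds|^2dt\asymp(1+\omega^2)^{-1}$. Plancherel's theorem gives
\begin{equation}\label{fourier}
[f]^2\asymp\int_{\RR^d}|\hat F(k)|^2\int_\V\frac{\nu(dv)}{1+(k\cdot v)^2}\,dk .
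\end{equation}
On the sphere, $v_1$ has a density that is bounded above and below near zero. The inner integral is then comparable to $(1+|k|)^{-1}$, so $[f]\asymp\|F\|_{H^{-1/2}}$.

If $\nabla U$ is bounded we may take $\Omega=\RR^d$, and the first claim follows from Theorem \ref{t:var}. Under the unitary map $w\mapsto w\sqrt\pi$, the quadratic form of $1+\LL$ is comparable to that of $1-\Delta$. The function $t\mapsto-t^{-1/2}$ is operator monotone, so $\|F\|_{H^{-1/2}}^2\asymp\langle f,(1+\LL)^{-1/2}f\rangle$. It remains to note that $\|f\|_{-1}^2=\rho^{-1}\langle f,\LL^{-1}f\rangle$ and $t^{-1}+(1+t)^{-1/2}\asymp t^{-1}+t^{-1/2}$.
\end{proof}

\subsubsection{Verification of (E1)--(E3)}

In (E1), take a small constant $\rho$.

In (E2), put $\rho_0=30d/|\nabla U|$. At infinity, both $|\nabla\rho_0|$ and $\rho_0^2\|\nabla^2U\|$ tend to zero, and hence $\rho_0=o(|x|)$. For small $\varepsilon$, the function $\rho=\min\{\varepsilon\jx,\rho_0\}$ satisfies the Lipschitz and Hessian bounds, and $\pi(1/\rho)<\infty$. We have $\rho|\nabla U|\le30d$, with equality outside a compact set. The last condition in (Z) is therefore vacuous.

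In (E3), we have $\nabla U=(\alpha+d)x/\jx^2$ and $\|\nabla^2U\|\le C\jx^{-2}$. Take $\rho=\varepsilon\jx^\theta$ with $\varepsilon$ small. In the canonical case, $G^c$ is the union of the sets $\{|x_i|<\jx/(K\varepsilon(\alpha+d))\}$. Each coordinate moves at unit speed, so (Z) holds for large $K$.

\subsubsection{Proofs of Corollaries \ref{c:student}--\ref{c:sing}}

Suppose that $\inf_c\|w-c\|_{1/\rho}\le C\|\nabla w\|_\rho$ for all $w\in C_c^\infty$. In Lemma \ref{l:dec} we then have $\|\Pi h\|_{-1}\le C\|h\|_\rho$ when $\pi(f)=0$. Hence, for every observable,
\begin{equation}\label{poinc}
\|f\|_{-1}\le C[f].
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:student}]
For every $\alpha'>0$, the law $\pi'\propto\jx^{-\alpha'-d}$ satisfies $\mathrm{Var}_{\pi'}(w)\le C\pi'(\jx^2|\nabla w|^2)$; see \cite{CGGR}. With $\alpha'=\alpha+2-\theta$, the Cauchy--Schwarz inequality gives $\|f\|_{-1}^2\le C\pi(\jx^{2-\theta}f^2)$. Also $\|f\|_\rho^2\le C\pi(\jx^{2-\theta}f^2)$. This is finite if $\alpha>2a+2-\theta$, and Theorem \ref{t:sip} applies.

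Now let $\alpha\le2a+2-\theta$. Take a non-zero $0\le\eta\in C_c^\infty$ supported in the cone and in $\{1<|x|<2\}$. The functions $\eta_j=\eta(2^{-j}\cdot)$ have disjoint supports, so for large $j_0$,
\[
\|f\|_{-1}^2\ge\sum_{j\ge j_0}\frac{\pi(f\eta_j)^2}{\|\nabla\eta_j\|_\rho^2}\ge c\sum_{j\ge j_0}2^{j(2a+2-\theta-\alpha)}=\infty .
\]
In case (R), Theorem \ref{t:var} gives $\sigma_f=\infty$.

In the canonical case, suppose that $-Lu=f$ with $u\in\A$. Shrink the cone so that $\min_i|x_i|\ge c|x|$ on it. By (\ref{flip}), $|u_o|\le C\delta$ on this cone outside a ball. Apply (\ref{line}) with $t$ a small fixed multiple of $\rho(x)$, and with $x$ far out in a smaller cone. The left side is at least $c|x|^{a+1}$, while the right side has finite $\|\cdot\|_{1/\rho}$ norm there. This forces $\alpha>2a+1$, a contradiction. In both cases Theorem \ref{t:dich} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:light}]
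Put $n=\nabla U/|\nabla U|$. Outside a large ball, $|\dv n|\le|\nabla U|/2$. For $w\in C_c^\infty$ supported outside that ball,
\[
\pi(|\nabla U|w^2)=\pi\big(\dv(w^2n)\big)\le\tfrac12\pi(|\nabla U|w^2)+2\pi(|w||\nabla w|).
\]
Thus $\|w\|_{1/\rho}\le C\|\nabla w\|_\rho$. By means of the cut-offs, this extends to such functions that are constant near infinity. For general $w$, subtract its mean over a larger ball, split the result with a fixed partition of unity, and use the ordinary Poincar\'e inequality on that ball. This gives the hypothesis of (\ref{poinc}), and Theorem \ref{t:sip} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:sing} and of the claims about (\ref{pair})]
The Poincar\'e inequality gives (\ref{poinc}). Write $f=f_0+f_1$, where $f_0$ has compact support and $f_1\in L^2(\pi)$. Enlarge $K$ so that $\Omega$ contains this support. Then $r(f)<\infty$, and the central limit theorem holds if and only if $[f_0]<\infty$. For the Bouncy Particle sampler, (\ref{fourier}) turns this into $f_0\in H^{-1/2}$, because $\sqrt\pi$ is positive and $C^2$.

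By Sobolev's inequality, $L^{2d/(d+1)}\subset H^{-1/2}$. If $f\in L_{loc}^{2d/(d+1)}$, then $[\,|f|\,]<\infty$ and Theorem \ref{t:sip} applies.

For $0<a<m$, the Fourier transform of $|y|^{-a}$ on $\RR^m$ is a multiple of $|k|^{a-m}$. A singularity of order $a$ along a subspace of codimension $m$ therefore lies in $H_{loc}^{-1/2}$ exactly when $a<(m+1)/2$. With $m=d$ and $a=(d+1)/2$, this shows that the exponent $2d/(d+1)$ is sharp. It also settles (\ref{pair}) for the Bouncy Particle sampler, as that function is bounded below and hence admissible.

The Zig-Zag sampler has velocities $(v,v)$, along which $y-y'$ is constant. Their contribution to (\ref{xnorm}) is finite only if $|y-y'|^{-a}$ is locally square integrable, that is, only if $a<m/2$. In that case $f\in L^2(\pi)$, and the criterion holds.
\end{proof}

\end{document}
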